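\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\usepackage{float,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\textbf{Primal-dual interior-point algorithm for linearly constrained convex polynomial optimization based on a Gaussian-smoothed central path}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a deterministic full-Newton step algorithm that minimizes an arbitrary convex polynomial of degree $d$ subject to $Ax=b$, $x\ge0$, in $O(d^{15/2}\sqrt n\,L)$ iterations, where $L$ is logarithmic in $1/\epsilon$ and in the data. A function satisfying the scaled Lipschitz condition may be added to the objective. The gradient and Hessian of the polynomial are replaced by exactly computable Gaussian averages, whose covariance follows a second centering equation.

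For fixed $d$, an iteration costs as much as an ordinary Newton step, up to a constant factor. The result extends a theorem of Kraria, Merikhi and Benterki, which we show to fail for a quartic objective, from degree two to every degree.
\end{abstract}

\section{Introduction}

Since Karmarkar's algorithm \cite{Kar}, interior-point methods have been a main source of polynomial complexity bounds in convex optimization. Their benchmark is the bound $O(\sqrt n\log\frac n\epsilon)$ on the number of Newton systems for a problem with $n$ nonnegative variables. In 2003, Darvay \cite{Dar} reached this bound for linear programming with full Newton steps, after applying $\psi(t)=\sqrt t$ to the centering equation. Achache \cite{Ach} treated convex quadratic programs in 2006, and Zhang, Bai and Wang \cite{ZBW} proposed a version for linearly constrained convex optimization (LCCO) in 2008. In 2018, Kheirfam and Nasrollahi \cite{KN} studied the powers $\psi(t)=t^{r/2}$.

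In 2024, Kraria, Merikhi and Benterki \cite{KMB} used these powers for (LCCO) and stated the bound $O(e^{2r}\sqrt n\log\frac{n\mu^{(0)}}\epsilon)$ for every twice differentiable convex objective. Their argument needs each Newton step to preserve dual feasibility. This is true for quadratic objectives but not in general: Remark \ref{rem:counter} gives a quartic on which their iterates stay away from the optimum.

For nonquadratic objectives, the $\sqrt n$ bound is known under the scaled Lipschitz condition of Zhu \cite{Zhu} and Kortanek and Zhu \cite{KZ}, and under the compatibility condition of Nesterov and Nemirovskii \cite{NN}. These conditions bound the variation of the Hessian by the Hessian itself, and they already fail for $(t-1)^4$. Special polynomials can be treated through their structure. Examples are sums of even powers of affine functions \cite{NN,BCLL} and sos-convex polynomials \cite{Las}, but not every convex polynomial is sos-convex \cite{AP}. Nesterov \cite{NesQ} obtained linear convergence for convex quartics, at a rate governed by a condition number of the fourth derivative. Universal barriers give $\sqrt n$ iterations on any convex body \cite{NN}, but their known polynomial-time implementations estimate high-dimensional integrals by random sampling at each iteration \cite{AH,BK}. Recently, Slot, Steurer and Wiedmer \cite{SSW} proved, using the ellipsoid method, that any convex polynomial can be approximately minimized over a polyhedron in polynomial time. To our knowledge, the fastest high-accuracy methods for this whole class are cutting-plane methods \cite{Vai,JLSW}, which use $O(nL)$ gradients. Here and below, $L$ is a logarithm of $1/\epsilon$ and of the data.

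In this paper, we consider objectives $f=f_0+f_1$, where $f_0$ satisfies the scaled Lipschitz condition with constant $\beta$ and $f_1$ is \emph{any} convex polynomial of degree at most $d$. With the directions given by $\psi(t)=t^{r/2}$, and from any strictly positive feasible point, we obtain an $\epsilon$-optimal solution in
\[
O\Bigl(\bigl((1+\beta)\,d^{15/2}\sqrt{rn}+r\bigr)L\Bigr)
\]
full Newton steps. The coefficients of $f_1$ enter only through $L$, and no certificate of convexity is needed. For dense polynomials of fixed degree $d\ge4$, the total work is $O(n^{d+1/2}L)$ arithmetic operations, against $O(n^{d+1}L)$ for cutting planes. For quadratic objectives, the factor $e^{2r}\sqrt n$ of \cite{KMB} becomes $O(\sqrt{rn}+r)$.

Several ingredients come from earlier work. Gaussian smoothing is a standard tool of nonsmooth optimization \cite{DBW,BJLLS}. Jambulapati, Sidford and Tian \cite{JST} proved that the smoothed Hessian of a Lipschitz convex function is stable, up to an additive error, under small shifts. Our equation for the covariance is the stationarity condition of Gaussian variational inference \cite{OA}. It is closely related to Lewis's maximal-determinant position \cite{Lew}, and our update for it is a natural-gradient step (see \cite{KR}). Following a central path together with self-consistent weights is an idea of Lee and Sidford \cite{LS}. The main new estimate is Lemma \ref{lem:key}, a dimension-free inequality for convex polynomials. It allows the covariance to be updated outside the Newton system.

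The rest of the paper has four sections. Section \ref{s2} defines the smoothed central path. Section \ref{s3} derives the search directions and states the algorithm. Section \ref{s4} proves feasibility, convergence and the complexity bounds, and Section \ref{s5} concludes.

\section{Smoothed central path for (LCCO)}\label{s2}

The problem under study is
\begin{equation}\label{P}\tag{P}
\min\{f(x)=f_0(x)+f_1(x):\ Ax=b,\ x\ge0\},
\end{equation}
where $A\in\R^{m\times n}$ has rank $m<n$. We suppose that \eqref{P} has a strictly positive feasible point and an optimal solution $x^*$, with value $f^*$. Products, quotients and powers of vectors are componentwise, and $e_n$ is the all-one vector. We write $\|\cdot\|$ for the Euclidean norm and for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sym Z=(Z+Z^T)/2$. Our hypotheses are the following.
\begin{itemize}
\item[(H1)] The function $f_0$ is convex on $\R^n_+$ and twice differentiable on $\R^n_{++}$. There is $\beta\ge0$ such that, whenever $x>0$ and $\|\Delta x/x\|\le\frac12$,
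\[
\bigl\|x\bigl(\nabla f_0(x+\Delta x)-\nabla f_0(x)-\nabla^2f_0(x)\Delta x\bigr)\bigr\|\le\beta\,\Delta x^T\nabla^2f_0(x)\Delta x .
\]
\item[(H2)] The function $f_1$ is a polynomial of degree at most $d$, where $d\ge2$, and is convex on $\R^n$.
\end{itemize}
Hypothesis (H1) is the scaled Lipschitz condition. It covers the entropy function \cite{Zhu}, and it holds with $\beta=0$ for convex quadratics, including $f_0=0$.

The classical central path is defined by $Ax=b$, $A^Ty+z=\nabla f(x)$ and $xz=\mu e_n$. We modify the contribution of $f_1$. Throughout, $g$ is a standard Gaussian vector in $\R^n$. For an invertible matrix $C\in\R^{n\times n}$, put
\[
a=a(x,C)=\E\,\nabla f_1(x+Cg),\qquad H=H(x,C)=\E\,\nabla^2f_1(x+Cg)\succeq0 .
\]
The \emph{smoothed central path} is described, for $\mu>0$, by
\begin{equation}\label{path}
\begin{aligned}
Ax&=b,\quad x>0,\\
A^Ty+z&=\nabla f_0(x)+u,\quad z>0,\\
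xz&=\mu e_n,\\
u&=a(x,C),\\
C^TH(x,C)\,C&=\mu I .
\end{aligned}
\end{equation}
These are the stationarity conditions, under $Ax=b$, of
\[
f_0(x)+\E f_1(x+Cg)-\mu\sum_i\log x_i-\mu\log|\det C| .
\]
We shall only use approximate solutions of \eqref{path}. A point $(x,y,z,u,C)$ is called \emph{strictly feasible} if $C$ is invertible and the first two lines of \eqref{path} hold. Notice that this notion does not involve $f_1$. For such a point we set
\[
w=\sqrt{\frac{xz}{\mu}},\qquad \rho=\frac{C^T(a-u)}{\mu},\qquad W=\frac{C^THC}{\mu}.
\]
The last three lines of \eqref{path} then read $w^2=e_n$, $\rho=0$ and $W=I$.

\section{Darvay's technique on the smoothed path}\label{s3}

As in \cite{Dar,KN,KMB}, we write the third line of \eqref{path} as $\psi(w^2)=\psi(e_n)$, with $\psi(t)=t^{r/2}$ and $r$ a positive integer. With $C$ held fixed, Newton's method for the first four lines gives
\begin{equation}\label{newton}
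\begin{aligned}
A\Delta x&=0,\\
A^T\Delta y+\Delta z&=\nabla^2f_0(x)\Delta x+\Delta u,\\
z\Delta x+x\Delta z&=\mu\,wp_w,\qquad\text{where } p_w=\frac{2(e_n-w^r)}{r\,w^{r-1}},\\
\Delta u&=a-u+H\Delta x .
\end{aligned}
\end{equation}
This system has a unique solution, because $A$ has full rank and $\nabla^2f_0(x)+H+\diag(z/x)\succ0$. Our parameters are
\begin{equation}\label{param}
\kappa=44d^3,\quad \tau=\frac1{128(1+\beta)\kappa^{3/2}\sqrt r},\quad \gamma=2(1+\beta)\tau^2,\quad \frac1\theta=\frac{100\kappa\sqrt n}{\tau}+60r .
\end{equation}
The \emph{full step} is
\begin{equation}\label{step}
\begin{gathered}
(x_+,y_+,u_+)=(x,y,u)+(\Delta x,\Delta y,\Delta u),\qquad z_+=\nabla f_0(x_+)+u_+-A^Ty_+,\\
C_+=C(I+U),\qquad\text{where } U=(I-W)/\kappa .
\end{gathered}
\end{equation}
If $f_0$ is quadratic, then $z_+=z+\Delta z$. We measure proximity by
\[
\Gamma=\frac{\|p_w\|}2,\qquad \delta=\Bigl(\|\rho\|^2+\frac1\kappa\|W-I\|_F^2\Bigr)^{1/2}.
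\]
We use two neighbourhoods, each consisting of the strictly feasible points that satisfy the stated conditions for some real number $s$:
\begin{align*}
\cN(\mu):&\quad \delta\le\tau, &&\|w^2-se_n\|\le\gamma, &&|s-1|\le\theta;\\
\cN'(\mu):&\quad \delta\le\bigl(1+\tfrac1{16\kappa}\bigr)\tau, &&\|w^2-se_n\|\le2\gamma, &&|s-1|\le3\theta .
\end{align*}

\subsection{The primal-dual algorithm}

\begin{algorithm}[H]
\caption{Smoothed primal-dual algorithm for (LCCO)}\label{algo}
\begin{algorithmic}
\State \textbf{Input:} an accuracy $\epsilon>0$; the parameters \eqref{param}; $\mu^{(0)}>0$; a point $(x,y,z,u,C)\in\cN(\mu^{(0)})$.
\State $\mu:=\mu^{(0)}$
\While{$3n\mu>\epsilon$}
\State $\mu:=(1-\theta)\mu$
\State Compute $a(x,C)$ and $H(x,C)$, and solve \eqref{newton}
\State $(x,y,z,u,C):=(x_+,y_+,z_+,u_+,C_+)$, as defined in \eqref{step}
\EndWhile
\State \textbf{Output:} $x$.
\end{algorithmic}
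\end{algorithm}

Theorem \ref{thm:main} will remove the need for a starting point in $\cN(\mu^{(0)})$.

\begin{remark}\label{rem:cost}
No sampling is involved. Let $X=x+Cg$ and $\Sigma=CC^T$. For a monomial $q$, Gaussian integration by parts gives
\[
\E[X_iq(X)]=x_i\,\E q(X)+\sum_j\Sigma_{ij}\,\E\,\partial_jq(X).
\]
If $f_1$ has $N$ monomials, this recursion computes the means of their at most $2^dN$ divisors, with $O(d)$ operations each. These means determine $a$ and $H$. For fixed $r$, one iteration therefore costs $O(d2^dN+n^3)$ real arithmetic operations and square roots, plus one gradient and one Hessian of $f_0$.
\end{remark}

\begin{remark}\label{rem:counter}
If $f_1$ is absent, we may delete $u$, $\Delta u$ and $C$ and put $\delta=0$, $d=2$. Theorem \ref{thm:path} then holds with the corresponding terms deleted from its proof. If, moreover, $f_0$ is quadratic, the steps are those of \cite{KMB}, with $1/\theta=O(\sqrt{rn}+r)$.

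For general $f$, the algorithm of \cite{KMB} uses $A^T\Delta y+\Delta z=\nabla^2f(x)\Delta x$ and $z_+=z+\Delta z$. Apply it to
\[
\min\{\tfrac14x_1^4-x_1:\ x_2=1,\ x\ge0\},
\]
whose solution is $(1,1)$. Start at the exact center $x=(2,1)$, $y=-14$, $z=(7,14)$, $\mu^{(0)}=14$. We have $\Delta z_1=3x_1^2\Delta x_1$. Hence the quantity $x_1^3-1-z_1$, initially zero, changes at each step by $(\Delta x_1)^2(2x_1+(x_+)_1)$, which is nonnegative for positive iterates. At the first step $w_1\ne1$, so $\Delta x_1\neq0$ and the change is some $c>0$ independent of $\epsilon$. As long as $x$ and $z$ stay positive, we thus have $x_1^3>1+c$. The theorem of \cite{KMB} therefore does not hold in its stated generality.
\end{remark}

\begin{remark}\label{rem:lower}
A deterministic method that only sees values, gradients and Hessians at one point per iteration needs $\Omega(n)$ iterations on convex quartics. This follows from the classical resisting-oracle argument, with the chain function used in \cite{NesT}.

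Let $n\ge3$ and $k=\lfloor(n-1)/2\rfloor$, and take the constraint $e_n^Tx=n^3$. For orthonormal $v_1,\dots,v_k\perp e_n$ and $v_{k+1}=0$, put $s_i=(v_i-v_{i+1})^Tx$ and
\[
f(x)=\tfrac14\sum_{i\le k}s_i^4-v_1^Tx=\sum_{i\le k}\bigl(\tfrac14s_i^4-s_i\bigr).
\]
Then $f^*=-3k/4$, attained at $n^2e_n+\sum_i(k+1-i)v_i\ge0$. When the method produces its $j$th point, $j\le k$, choose $v_j$ orthogonal to $e_n$, to $v_1,\dots,v_{j-1}$ and to the first $j$ points. This is possible because $2j<n$. At the $j$th point, $s_i=0$ for all $i\ge j$, so the answer depends only on $v_1,\dots,v_j$. Since $s_k=0$ at each of the first $k$ points, all of them have error at least $3/4$. On the same instances, Theorem \ref{thm:main} reaches error $1/2$ in $O(\sqrt n\log n)$ steps.
\end{remark}

\section{Theoretical results}\label{s4}

Besides the identity $\E[g_iq(g)]=\E\,\partial_iq(g)$, we use two classical facts.
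\begin{itemize}
\item If a univariate polynomial $q$ of degree at most $k$ satisfies $|q|\le B$ on $[-1,1]$, then $|q'|\le k^2B$ on $[-1,1]$ (Markov), $|q'(t)|\le kB/\sqrt{1-t^2}$ for $|t|<1$ (Bernstein), and $|q(t)|\le B(2t)^k$ for $t\ge1$ (Chebyshev). See \cite[Chapter 5]{BE}.
\item A polynomial $q(g)$ of degree at most $d$ satisfies $\|q\|_{L^4}\le3^{d/2}\|q\|_{L^2}$ (hypercontractivity \cite[Chapter 5]{Jan}).
\end{itemize}
Since $\|q\|_{L^2}\le\|q\|_{L^1}^{1/3}\|q\|_{L^4}^{2/3}$, the second fact gives $\|q\|_{L^2}\le3^d\|q\|_{L^1}$. Therefore
\begin{equation}\label{hyper}
\|q\|_{L^{d/(d-1)}}\le\|q\|_{L^1}^{1-2/d}\|q\|_{L^2}^{2/d}\le9\|q\|_{L^1}.
\end{equation}

\begin{lemma}\label{lem:key}
Let $\varphi$ be a convex polynomial on $\R^n$ of degree at most $d$, and let $W=\E\nabla^2\varphi(g)$. For every $Z\in\R^{n\times n}$,
\[
\mathcal K(Z):=\E\bigl[(Zg)^T\nabla^2\varphi(g)\,Zg\bigr]\le11d^3\,\|W\|\,\|Z\|_F^2 .
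\]
\end{lemma}

\begin{proof}
If $W=0$, then $\varphi$ is affine. We may therefore assume $\|W\|=1$.

Suppose first that $Z$ is symmetric. After a rotation, $Z=\diag(c)$. The polynomial
\[
\Phi(\sigma)=\E\varphi(\sigma_1g_1,\dots,\sigma_ng_n)
\]
is convex and is even in each variable. Moreover, $\partial_i\Phi(e_n)=W_{ii}\in[0,1]$, and $\mathcal K(Z)=c^TKc$ with $K=\nabla^2\Phi(e_n)\succeq0$. We claim that, for index sets $S\subseteq T$ with $|S|=k\ge1$ and $|T|=l$,
\begin{equation}\label{sets}
\one_S^TK\one_T\le5d^2\sqrt{kl/\nu},\qquad\text{where }\nu=(l/k)^{1/d}.
\end{equation}

Let $F(\xi,\eta)$ be the value of $\Phi$ when $\sigma_i=\xi$ on $S$, $\sigma_i=\eta$ on $T\setminus S$, and $\sigma_i=1$ elsewhere. Then $F$ is convex and even in each variable, and
\[
0\le F_\xi(1,1)\le k,\qquad 0\le F_\eta(1,1)\le l,\qquad \one_S^TK\one_T=F_{\xi\xi}(1,1)+F_{\xi\eta}(1,1).
\]
The polynomial $F_\xi(\cdot,1)$ is odd and nondecreasing, so it is bounded by $k$ in absolute value on $[-1,1]$. The inequalities of Markov and Chebyshev give
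\begin{equation}\label{diag}
\one_S^TK\one_S=F_{\xi\xi}(1,1)\le d^2k,\qquad F_\xi(\xi,1)\le k(2\xi)^{d-1}\quad(\xi\ge1).
\end{equation}
In the same way, $\one_T^TK\one_T\le d^2l$. By the Cauchy--Schwarz inequality, $\one_S^TK\one_T\le d^2\sqrt{kl}$, which proves \eqref{sets} when $\nu<4$.

Now let $\nu\ge4$. Put $\xi_0=\nu/2$ and $q(\eta)=F_\xi(1,\eta)\ge0$. For $|\eta|\le1$, convexity and evenness give $F(\xi_0,\eta)\le F(\xi_0,1)$ and $F(1,\eta)\ge F(1,1)-l$. Hence
\[
q(\eta)\le\frac{F(\xi_0,\eta)-F(1,\eta)}{\xi_0-1}\le F_\xi(\xi_0,1)+\frac l{\xi_0-1}\le k\nu^{d-1}+\frac{4l}\nu=\frac{5l}\nu=:B .
\]
Two applications of Markov's inequality give $|q''|\le d^4B$ on $[-1,1]$. Since $k\le l/\nu$, the number $t=d^{-2}\sqrt{2k/B}$ is at most $1$. By Taylor's formula,
\[
0\le q(1-t)\le k-t\,q'(1)+\tfrac12t^2d^4B .
\]
Thus $F_{\xi\eta}(1,1)=q'(1)\le d^2\sqrt{2kB}=d^2\sqrt{10kl/\nu}$. Adding the first inequality of \eqref{diag} and using $k\le\sqrt{kl/\nu}$, we obtain \eqref{sets}.

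We next pass from indicator vectors to a vector $c\ge0$. Let $S_t=\{i:c_i>t\}$ and $k(t)=|S_t|$. Then $c=\int_0^\infty\one_{S_t}\,dt$ and $\int_0^\infty k(t)\,t\,dt=\|c\|^2/2$. By \eqref{sets} and H\"older's inequality for the measure $t\,dt$,
\begin{align*}
c^TKc&=2\int_0^1\!\!\int_0^\infty\one_{S_t}^TK\one_{S_{\xi t}}\;t\,dt\,d\xi\\
&\le10d^2\int_0^1\!\!\int_0^\infty k(t)^{\frac12+\frac1{2d}}\,k(\xi t)^{\frac12-\frac1{2d}}\;t\,dt\,d\xi\\
&\le5d^2\|c\|^2\int_0^1\xi^{-1+1/d}\,d\xi=5d^3\|c\|^2 .
\end{align*}
Splitting a general $c$ into its positive and negative parts, we get $\mathcal K(Z)\le10d^3\|Z\|_F^2$ for every symmetric $Z$.

Finally, for arbitrary $Z$, two integrations by parts give
\[
\mathcal K(Z)=\tr(Z^TWZ)+\sum_{i,j,i',j'}Z_{ii'}Z_{jj'}\,\E\,\partial_i\partial_j\partial_{i'}\partial_{j'}\varphi(g).
\]
The sum depends only on $\sym Z$. Hence $\mathcal K(Z)\le\mathcal K(\sym Z)+\|Z\|_F^2\le11d^3\|Z\|_F^2$.
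\end{proof}

From now on, we fix a strictly feasible point and $\mu>0$, and we put $\varphi(\xi)=f_1(x+C\xi)/\mu$. Then $\E\nabla\varphi(g)=C^Ta/\mu$ and $\E\nabla^2\varphi(g)=W$. We equip the space of pairs $v=(h,U)$, where $h\in\R^n$ and $U$ is symmetric, with the inner product
\[
\langle(h,U),(h',U')\rangle=h^Th'+\kappa\tr(UU')
\]
and the associated norm $\|\cdot\|_\kappa$. Define
\[
G(v)=\E\varphi\bigl(h+(I+U)g\bigr),\qquad M(v)=\E\nabla^2\varphi\bigl(h+(I+U)g\bigr).
\]
The function $G$ is a convex polynomial of degree at most $d$. With respect to this inner product, its derivatives are
\begin{align}
\nabla G(v)&=\Bigl(G_h(v),\ \tfrac1\kappa\sym\bigl(M(v)(I+U)\bigr)\Bigr),\qquad G_h(v)=\E\nabla\varphi\bigl(h+(I+U)g\bigr),\label{grad}\\
\langle v',\nabla^2G(v)v'\rangle&=\E\bigl[(h'+U'g)^T\,\nabla^2\varphi\bigl(h+(I+U)g\bigr)\,(h'+U'g)\bigr].\label{hess}
\end{align}

\begin{lemma}\label{lem:stab}
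If $\|W\|\le1.1$ and $\|v\|_\kappa\le1/(4\sqrt d)$, then
\[
\|M(v)-W\|\le\|\nabla^2G(v)-\nabla^2G(0)\|\le4\sqrt\kappa\,\|v\|_\kappa .
\]
\end{lemma}

\begin{proof}
The first inequality follows by taking $U'=0$ in \eqref{hess}.

For the second, we first bound $\nabla^2G(v)$ on the larger ball $\|v\|_\kappa\le1/(2\sqrt d)$. There $\|U\|_F\le1/(13d^2)\le1/52$. Choose coordinates in which $(I+U)^2=\diag(1+\eta_i)$. Then $\sum_i\eta_i^2\le9\|U\|_F^2$ and $|\eta_i|\le1/(2d)$. Let $D$ be the density of the law of $h+(I+U)g$ with respect to the law of $g$. A Gaussian integral gives
\[
\E D(g)^d=\prod_i(1+\eta_i)^{\frac{1-d}2}\bigl(1-(d-1)\eta_i\bigr)^{-\frac12}\exp\frac{d(d-1)h_i^2}{2(1-(d-1)\eta_i)} .
\]
Using $-\log(1+t)\le-t+t^2$ for $t\ge-\frac12$, we find
\[
\log\E D(g)^d\le d(d-1)\Bigl(\|h\|^2+\tfrac12\sum_i\eta_i^2\Bigr)\le d^2\|v\|_\kappa^2\le\frac d4 .
\]
By H\"older's inequality and \eqref{hyper}, every nonnegative polynomial $q$ of degree at most $d$ satisfies $\E[q(g)D(g)]\le9e^{1/4}\,\E q(g)\le12\,\E q(g)$. Taking $q=\xi^T\nabla^2\varphi(\cdot)\,\xi$ for each $\xi\in\R^n$, we get $M(v)\preceq12W\preceq13.2\,I$.

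Apply Lemma \ref{lem:key} to the polynomial $\varphi(h+(I+U)\,\cdot\,)$ and to $Z=(I+U)^{-1}U'$. It shows that \eqref{hess} at $v'=(0,U')$ is at most
\[
13.2\,\bigl(\tfrac{53}{51}\bigr)^2\,\tfrac\kappa4\|U'\|_F^2\le14.4\,\tfrac\kappa4\|U'\|_F^2 .
\]
The square root of \eqref{hess} is a seminorm in $v'$, so
\[
0\le\langle v',\nabla^2G(v)v'\rangle\le14.4\Bigl(\|h'\|+\tfrac12\sqrt\kappa\,\|U'\|_F\Bigr)^2\le18\|v'\|_\kappa^2 .
\]
Thus, for unit vectors $v'$ and $v''$, the polynomial $t\mapsto\langle v',\nabla^2G(tv'')v'\rangle-9$ is bounded by $9$ in absolute value for $|t|\le1/(2\sqrt d)$. By Bernstein's inequality, its derivative is bounded by $12\sqrt3\,d^{3/2}\le4\sqrt\kappa$ for $|t|\le1/(4\sqrt d)$. Integration in $t$ completes the proof.
\end{proof}

In the next three lemmas, $v=(h,U)$ denotes the scaled full step:
\[
h=C^{-1}\Delta x,\qquad U=(I-W)/\kappa .
\]
We write $\rho_+$, $W_+$ and $\delta_+$ for the values of $\rho$, $W$ and $\delta$ at $(x_+,u_+,C_+)$, with $\mu$ unchanged.

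\begin{lemma}\label{lem:contr}
If $\|v\|_\kappa\le1/(16\kappa^{3/2})$, then $C_+$ is invertible and $\delta_+\le\bigl(1-\frac1{4\kappa}\bigr)\|v\|_\kappa$.
\end{lemma}

\begin{proof}
Put $\omega=\sqrt\kappa\,\|v\|_\kappa\le1/(16\kappa)$. Then $\|W-I\|_F=\kappa\|U\|_F\le\omega$. In particular, $I+U$ is invertible and $0.9I\preceq W\preceq1.1I$.

Consider the self-adjoint operator
\[
Qv'=\nabla^2G(0)v'+(0,U'/\kappa).
\]
With $E(v')=\langle v',\nabla^2G(0)v'\rangle$, we have $\langle v',Qv'\rangle=E(v')+\|U'\|_F^2$. Also $E(h',0)=h'^TWh'$, and Lemma \ref{lem:key} gives $E(0,U')\le1.1\frac\kappa4\|U'\|_F^2$. The triangle inequality for $\sqrt E$ yields
\[
E(v')\le1.1\cdot\tfrac54\|v'\|_\kappa^2,\qquad 0.9\|h'\|^2\le2E(v')+0.55\,\kappa\|U'\|_F^2 .
\]
The first bound shows that $Q\preceq\frac32I$. The second shows that $\|v'\|_\kappa^2\le2\kappa\langle v',Qv'\rangle$. Therefore
\begin{equation}\label{spec}
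\|Q-I\|\le1-\frac1{2\kappa}.
\end{equation}

We now compute the new residuals. We have $x_++C_+g=x+C(h+(I+U)g)$ and $C^Tu_+/\mu=G_h(0)+Wh$. With $Y=M(v)(I+U)$, this gives
\begin{align*}
\rho_+&=(I+U)\bigl(G_h(v)-G_h(0)-Wh\bigr),\\
W_+&=(I+U)Y=\sym Y+U+\sym\bigl(U(Y-I)\bigr),
\end{align*}
where the last equality uses the symmetry of $W_+$. Let $\hat v=\bigl((I+U)^{-1}\rho_+,\,(W_+-I)/\kappa\bigr)$, so that $\delta_+\le(1+\omega/\kappa)\|\hat v\|_\kappa$. By \eqref{grad} and the relation $(W-I)/\kappa=-U$,
\[
\hat v=(Q-I)v+\bigl[\nabla G(v)-\nabla G(0)-\nabla^2G(0)v\bigr]+\Bigl((I-W)h,\ \tfrac1\kappa\sym\bigl(U(Y-I)\bigr)\Bigr).
\]
By Lemma \ref{lem:stab}, the term in square brackets has norm at most $2\omega\|v\|_\kappa$. The same lemma gives $\|M(v)-I\|\le5\omega$, hence $\|Y-I\|\le6\omega$. So the last term has norm at most $(\omega+6\omega/\kappa)\|v\|_\kappa$. Using \eqref{spec}, we conclude that
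\[
\delta_+\le\Bigl(1+\frac\omega\kappa\Bigr)\Bigl(1-\frac1{2\kappa}+3\omega+\frac{6\omega}\kappa\Bigr)\|v\|_\kappa\le\Bigl(1-\frac1{2\kappa}+4\omega\Bigr)\|v\|_\kappa\le\Bigl(1-\frac1{4\kappa}\Bigr)\|v\|_\kappa .\qedhere
\]
\end{proof}

We use the customary scaled directions $d_x=w\Delta x/x$ and $d_z=w\Delta z/z$, for which $d_x+d_z=p_w$. We also put
\[
q_w=d_x-d_z,\qquad \alpha=\Delta x^T\nabla^2f_0(x)\Delta x/\mu\ge0 .
\]

\begin{lemma}\label{lem:newton}
If $\ell:=1-\sqrt\kappa\,\delta\ge\frac12$, then
\[
\|v\|_\kappa\le\frac{\delta+\Gamma}{\ell},\qquad \frac{\|q_w\|^2}4+\alpha\le\Gamma^2+\frac{\delta^2}2 .
\]
\end{lemma}

\begin{proof}
System \eqref{newton} gives $d_x^Td_z=\Delta x^T\Delta z/\mu=\alpha+h^T\rho+h^TWh$. Since $4d_x^Td_z=\|p_w\|^2-\|q_w\|^2$ and $W\succeq\ell I$, it follows that
\[
\frac{\|q_w\|^2}4+\alpha+\ell\|h\|^2-\|\rho\|\,\|h\|\le\Gamma^2 .
\]
Dropping the first two terms, we get $\|h\|\le(\|\rho\|+\Gamma)/\ell$. Together with $\kappa\|U\|_F^2=\|W-I\|_F^2/\kappa$, this proves the first claim. The second follows from $\ell\|h\|^2-\|\rho\|\,\|h\|\ge-\|\rho\|^2/(4\ell)\ge-\delta^2/2$.
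\end{proof}

\begin{lemma}\label{lem:step}
A full step from a point of $\cN'(\mu)$ is well defined and leads to a point of $\cN(\mu)$.
\end{lemma}

\begin{proof}
The parameters \eqref{param} satisfy
\begin{equation}\label{ineq}
2\gamma+3\theta\le\frac1{10r},\qquad 2\gamma+3\theta\sqrt n\le\frac\tau{16\kappa},\qquad \sqrt\kappa\,\tau\le\frac1{128\kappa}.
\end{equation}
So $s$ and all the $w_i^2$ lie in the interval $|t-1|\le1/(10r)$. We have $w^2+wp_w=\chi(w^2)$, where
\[
\chi(t)=t+\tfrac2r\bigl(t^{1-r/2}-t\bigr),\qquad \chi(1)=1,\qquad \chi'(t)=\bigl(1-\tfrac2r\bigr)\bigl(1-t^{-r/2}\bigr).
\]
On this interval $|\log t|\le1/(9r)$, and therefore $|\chi'(t)|\le e^{1/18}-1\le\frac1{16}$. In particular, $|\chi(t)-t|/\sqrt t\le2|t-1|$, which gives
\[
\Gamma\le\|w^2-e_n\|\le2\gamma+3\theta\sqrt n\le\frac{\tau}{16\kappa}.
\]

By \eqref{ineq}, $\ell\ge1-1/(8\kappa)$. Lemma \ref{lem:newton} gives $\|v\|_\kappa\le\bigl(1+\frac1{8\kappa}\bigr)\tau/\ell\le2\tau$, so Lemma \ref{lem:contr} applies. Hence $C_+$ is invertible and
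\[
\delta_+\le\Bigl(1-\frac1{4\kappa}\Bigr)\Bigl(1+\frac1{8\kappa}\Bigr)\frac\tau\ell\le\tau .
\]

It remains to examine $x_+$ and $z_+$. Since $\Gamma\le0.01\tau$ and $\delta\le1.01\tau$, Lemma \ref{lem:newton} gives $\|q_w\|^2/4+\alpha\le0.52\tau^2$. Then $\|d_x\|\le\Gamma+\|q_w\|/2\le\tau$ and $\|\Delta x/x\|\le2\tau\le\frac12$. Thus $0<x_+\le\frac32x$, and $z_+$ is well defined. By \eqref{newton} and \eqref{step},
\[
z_+=z+\Delta z+\zeta,\qquad \zeta=\nabla f_0(x_+)-\nabla f_0(x)-\nabla^2f_0(x)\Delta x .
\]
Consequently,
\[
\frac{x_+z_+}\mu=\chi(w^2)+d_xd_z+\frac{x_+\zeta}\mu .
\]
Here $\|d_xd_z\|\le\frac12(\|d_x\|^2+\|d_z\|^2)=\Gamma^2+\|q_w\|^2/4\le\tau^2$. By (H1), $\|x_+\zeta\|/\mu\le\frac32\beta\alpha\le\beta\tau^2$. With $s_+=\chi(s)$, we obtain
\[
\Bigl\|\frac{x_+z_+}\mu-s_+e_n\Bigr\|\le\frac{2\gamma}{16}+(1+\beta)\tau^2\le\gamma,\qquad |s_+-1|\le\frac{3\theta}{16}\le\theta .
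\]
In particular $x_+z_+>0$, so $z_+>0$. The two feasibility equations hold by construction.
\end{proof}

\begin{lemma}\label{lem:gap}
If $(x,y,z,u,C)\in\cN(\mu)$, then $f(x)\le f(x')+3n\mu$ for every feasible point $x'$ of \eqref{P}.
\end{lemma}

\begin{proof}
Consider the convex function $J(h)=G(h,0)-u^TCh/\mu$. Its gradient at $0$ is $\rho$, and $\|\rho\|\le\tau$. For $\|h\|\le5\tau$, Lemma \ref{lem:stab} shows that its Hessian satisfies
\[
\|M(h,0)-I\|\le21\sqrt\kappa\,\tau\le\tfrac12 .
\]
On the sphere $\|h\|=5\tau$ we therefore have $J(h)-J(0)\ge-5\tau^2+\frac{25}4\tau^2>0$. So $J$ has a stationary point $\bar h$ inside the ball. By convexity and Jensen's inequality,
\[
J(\bar h)\ge J(0)-5\tau^2\ge f_1(x)/\mu-5\tau^2 .
\]

Let $X=x+C(\bar h+g)$. Stationarity means that $\E\nabla f_1(X)=u$. Averaging the gradient inequality for $f_1$ and integrating by parts, we get
\begin{align*}
f_1(x')&\ge\E\bigl[f_1(X)+\nabla f_1(X)^T(x'-X)\bigr]\\
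&=\mu J(\bar h)+u^T(x'-x)-\mu\tr M(\bar h,0)\\
&\ge f_1(x)+u^T(x'-x)-\mu\bigl(5\tau^2+\tfrac32n\bigr).
\end{align*}
Add the gradient inequality for $f_0$ at $x$, and use $\nabla f_0(x)+u=A^Ty+z$, $A(x'-x)=0$ and $z^Tx'\ge0$. This gives
\[
f(x)-f(x')\le x^Tz+\mu\bigl(5\tau^2+\tfrac32n\bigr).
\]
Since $x^Tz\le1.1\,n\mu$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:mu}
We have $\cN(\mu)\subseteq\cN'((1-\theta)\mu)$.
\end{lemma}

\begin{proof}
The update of $\mu$ divides $w^2$, $\rho$ and $W$ by $1-\theta$. The conditions on $w^2$ then hold with $s/(1-\theta)$ in place of $s$. The new value of $\delta$ is at most
\[
\frac{\tau+\theta\sqrt{n/\kappa}}{1-\theta}\le\tau+\theta\sqrt n\le\Bigl(1+\frac1{100\kappa}\Bigr)\tau .\qedhere
\]
\end{proof}

We write $\log_+t=\max\{\log t,0\}$. By \eqref{param},
\[
\frac1\theta=O\bigl((1+\beta)\,d^{15/2}\sqrt{rn}+r\bigr),
\]
with an absolute implied constant.

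\begin{theorem}\label{thm:path}
Under (H1) and (H2), all iterates of Algorithm \ref{algo} are strictly feasible. The algorithm returns a point $x$ with $f(x)-f^*\le\epsilon$ after at most
\[
\Bigl\lceil\frac1\theta\log_+\frac{3n\mu^{(0)}}\epsilon\Bigr\rceil
\]
iterations.
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:mu} and \ref{lem:step}, the $k$th iterate belongs to $\cN(\mu)$ with $\mu=(1-\theta)^k\mu^{(0)}\le e^{-k\theta}\mu^{(0)}$. This bounds the number of iterations, and Lemma \ref{lem:gap} bounds the final error.
\end{proof}

Our main result needs neither a centered starting point nor a dual feasible one. Let $|f_1|$ denote the sum of the absolute values of the coefficients of $f_1$.

\begin{theorem}\label{thm:main}
Assume (H1) and (H2). Let $x^{(0)}>0$ be any feasible point of \eqref{P}, and let $\mu^{(0)}$ and $R$ be positive numbers with $n\mu^{(0)}\ge f(x^{(0)})-f^*$ and $R\ge\|x^{(0)}-x^*\|$. Put
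\[
\Lambda=1+\frac{d^2\,|f_1|\,\bigl(\|x^{(0)}\|_\infty+\sqrt d\bigr)^d+\bigl\|\mu^{(0)}/x^{(0)}-\nabla f_0(x^{(0)})\bigr\|}{\mu^{(0)}} .
\]
Then a feasible point $x$ with $f(x)-f^*\le\epsilon$ is obtained deterministically in at most
\[
\Bigl\lceil\frac1\theta\log_+\frac{\mu^{(0)}\Lambda^2R^2}{\tau^2\epsilon}\Bigr\rceil+\Bigl\lceil\frac1\theta\log_+\frac{6n\mu^{(0)}}\epsilon\Bigr\rceil
\]
full steps. In particular, let $d$ and $r$ be fixed, and let $L$ be one plus the sum of these two logarithms. If $f$ is a convex polynomial of degree at most $d$ with $N$ monomials, the method uses $O(\sqrt n\,L)$ steps and $O(\sqrt n\,(N+n^3)L)$ operations.
\end{theorem}

\begin{proof}
For $\lambda>0$, the polynomial $f_{1,\lambda}(x)=f_1(x)+\frac\lambda2\|x-x^{(0)}\|^2$ satisfies (H2). Let $\cN_\lambda$ and $\cN'_\lambda$ be the two neighbourhoods for the objective $f_0+f_{1,\lambda}$ at $\mu=\mu^{(0)}$. We first decrease $\lambda$ with $\mu=\mu^{(0)}$ fixed.

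\emph{Starting point.} Put $\sigma=\tau/\Lambda\le1$ and $\lambda=\mu/\sigma^2$, and take
\[
x=x^{(0)},\qquad y=0,\qquad z=\mu/x,\qquad u=z-\nabla f_0(x),\qquad C=\sigma I .
\]
This point is strictly feasible, and $w=e_n$. With $a$ and $H$ computed for $f_1$ itself, the residuals for $f_{1,\lambda}$ are $\rho=\sigma(a-u)/\mu$ and $W-I=\sigma^2H/\mu$. By H\"older's inequality and $\|g_i\|_{L^d}\le\sqrt d$, the mean of any monomial of degree at most $d$ in $x+\sigma g$ is at most $(\|x\|_\infty+\sqrt d)^d$ in absolute value. Hence
\[
\|a\|+\|H\|_F\le d^2|f_1|\bigl(\|x\|_\infty+\sqrt d\bigr)^d .
\]
It follows that $\delta\le\sigma\Lambda=\tau$, so the point belongs to $\cN_\lambda$.

\emph{Decreasing $\lambda$.} We claim that $\cN_\lambda\subseteq\cN'_{(1-\theta)\lambda}$ for every $\lambda>0$. At a point of $\cN_\lambda$, Lemma \ref{lem:gap} with $x'=x^{(0)}$ gives
\[
f(x)+\tfrac\lambda2\|x-x^{(0)}\|^2\le f(x^{(0)})+3n\mu\le f^*+4n\mu .
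\]
Thus $\lambda\|x-x^{(0)}\|^2\le8n\mu$. We also have $\lambda C^TC/\mu\preceq W\preceq1.1I$. Replacing $\lambda$ by $(1-\theta)\lambda$ affects neither strict feasibility nor $w$. It changes $\rho$ and $W$ by terms of size
\[
\frac{\theta\lambda}\mu\bigl\|C^T(x-x^{(0)})\bigr\|\le\theta\sqrt{8.8\,n},\qquad \frac{\theta\lambda}\mu\|C^TC\|_F\le1.1\,\theta\sqrt n .
\]
So $\delta$ grows by at most $4\theta\sqrt n\le\tau/(25\kappa)$, which proves the claim. By Lemma \ref{lem:step}, one full step then leads to a point of $\cN_{(1-\theta)\lambda}$. We repeat this until $\lambda\le\epsilon/R^2$. Since initially $\lambda=\mu^{(0)}\Lambda^2/\tau^2$, the number of steps is bounded by the first term in the statement.

\emph{Decreasing $\mu$.} Now fix $\lambda$, and run Algorithm \ref{algo} on $f_0+f_{1,\lambda}$ with accuracy $\epsilon/2$. By Theorem \ref{thm:path}, the number of steps is bounded by the second term. The output satisfies
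\[
f(x)\le f(x^*)+\tfrac\lambda2R^2+\tfrac\epsilon2\le f^*+\epsilon .
\]
The last assertion follows from Remark \ref{rem:cost}, with $f_0=0$ and $\beta=0$.
\end{proof}

\section{General conclusion}\label{s5}

Adding the equation $C^TH(x,C)C=\mu I$ to the central path extends the $\sqrt n$ iteration bound of full-Newton step methods to every convex polynomial objective, and to its sum with any convex scaled Lipschitz function. The bound is polynomial in the degree and holds for all the directions $\psi(t)=t^{r/2}$. For fixed degree, the order of the cost of an iteration is unchanged. By Remark \ref{rem:lower}, no deterministic method that sees only the value, gradient and Hessian at one point per iteration can achieve this, even for quartics.

The analysis assumes exact real arithmetic. The constants in \eqref{param} and the exponent $15/2$ have not been optimized, and these parameters are not meant for computation.

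\end{document}
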